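# Online Eco-driving Through Actuated Signalized Intersections: Instability of Re-solving and Order-Optimal Competitive Ratios

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies a double-integrator vehicle that must cross many intersections, each in a prescribed green phase, when switching times become final only $h$ seconds in advance. The usual response is to re-solve the time and energy optimal control problem after each update. We show that this is unstable for every finite $h$: the energy spent can grow linearly with the number of intersections while the energy needed with full information decays exponentially. We then determine, up to constant factors, the best competitive ratio of any online controller, for a fixed trip duration $T$ and without speed or acceleration limits. It is $1+\min\{(T/h)^3,\kappa^{3/4}\}$, where $\kappa$ is a dimensionless weight of energy relative to time. If the controller may leave the benchmark's corridor of width $W$ by a margin strictly between $(K-1)W$ and $KW$, the best energy ratio for long trips is of order $(T/h)^{3/K}$. Deterministic controllers attain these orders, and randomization does not improve them. The first controller also handles vehicle limits and a preceding vehicle, given explicit reserves.

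## I. Introduction

Vehicle-to-infrastructure communication lets an autonomous vehicle plan its speed around the lights ahead. With known timings, Meng and Cassandras characterized the acceleration profile that minimizes a weighted sum of travel time and energy, first for one intersection [2] and then for several [1]. An actuated signal, however, responds to traffic, so its announced timings change. For this case, [1] proposes solving the problem again whenever new timings arrive. Repeated planning also underlies predictive cruise control [3], and its robustness has been evaluated empirically [4]. Other methods assume a probability law for the switching times and use dynamic programming [5], [6]. To our knowledge, none of this work bounds the loss caused by arbitrary revisions.

Related theory suggests that re-solving should perform well. In processor speed scaling, a single-integrator problem with deadlines, it uses at most four times the optimal quadratic energy [7], [8]. Receding-horizon control can be unstable with a short horizon, but a long horizon restores stability under controllability and detectability conditions [9]. With strongly convex state costs, its competitive ratio tends to one exponentially in the preview length [10]. Regret bounds extend to constrained problems when perturbations are assumed to decay [11]. These results do not cover eco-driving, where the dynamics are of second order and position enters only through constraints.

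This paper gives three results for a prescribed sequence of green phases.

1. For any finite notice, revisions can make re-solving roughly double a speed error again and again, although one constant speed passes every light (Theorem 1). This holds with the objective and vehicle limits of [1].
2. For a fixed duration and no vehicle limits, we find the order of the best competitive ratio (Theorem 2). It is attained by solving a regularized problem from the *initial* state, keeping the lights already passed, and steering toward the result.
3. In the same setting, we find how a margin improves the best energy ratio (Theorem 3). The exponent falls in steps, through $3,\ 3/2,\ 1,\ 3/4,\dots$

Our controllers use several known ideas. Following the hindsight optimum is a classical online strategy [12]. Averaging feasible plans appears in [13], and comparison with a more constrained benchmark in [14]. Fitting a line to the longest consistent history is related to [15], [16]. The proofs below are self-contained.

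## II. Problem Formulation

The vehicle obeys
$$\dot x=v,\qquad \dot v=u,\qquad x(0)=0,\quad v(0)=v_0. \tag{1}$$
Light $i=1,\dots,N$ stands at position $L_i$ and must be crossed in the green window $[g_i^-,g_i^+]$. Let $\rho_t\ge0$, $\rho_u>0$, $0<v_{\min}<v_{\max}$ and $u_{\min}<0<u_{\max}$. For given windows, the problem of [1] is as follows.

**Problem 1 (ECO-AND).** Minimize $\rho_t t_N+\rho_u\int_0^{t_N}u^2dt$ subject to (1) and
$$x(t_i)=L_i,\quad g_i^-\le t_i\le g_i^+,\quad v_{\min}\le v\le v_{\max},\quad u_{\min}\le u\le u_{\max}.$$

*Re-solving* means computing an optimal solution of Problem 1 from the current state, at time zero and after each revision, and following it until the next revision.

For a vehicle moving forward, the final windows amount to
$$\underline x(t)\le x(t)\le\overline x(t). \tag{2}$$
Here $\underline x(t)$ is the position of the last light whose window has closed, and $\overline x(t)$ is that of the first light whose window has not opened.

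More generally, a *corridor of width $W$* is a pair of nondecreasing functions with $0\le\overline x-\underline x\le W$. Rounding the boundaries outward to multiples of $\eta$ gives the corridor of lights spaced $\eta$ apart. Our lower bounds allow for this rounding, so they also hold for corridors formed by lights alone.

The windows determine the travel time up to one green interval. To compare online controllers, we therefore fix a duration $T=nh$, where $n$ is a positive integer and $h$ is the notice.

**Problem 2 (Online ECO-AND).** An instance consists of $v_0\ge0$ and a corridor of width $W$ on $[0,T]$ that contains a finite-energy solution of (1). The controller knows $v_0,T,h,W,\rho_t,\rho_u$. At time $t$ it knows the corridor up to time $t+h$. It must satisfy (2), and its cost is
$$J=\rho_tT+\rho_uE,\qquad E=\int_0^Tu^2dt.$$

Let $E^*$ and $J^*$ be the optimal values when the whole corridor is known. The *competitive ratio* is the least $R$ such that $J\le RJ^*$ on every instance. For a randomized controller, $J$ is replaced by its expectation. Problem 2 has no speed or acceleration limits; these are restored in Section V.

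## III. Main Results

We begin with some elementary facts. Throughout, $\|\cdot\|$ is the $L^2$ norm. Let $\theta(z)=3z^2-2z^3$ on $[0,1]$, with $\theta=0$ to the left and $\theta=1$ to the right.

**Lemma 1.** Let $\ddot y=u$ on an interval that starts at $r$ and contains $r+s$. Put $p=y(r)+s\dot y(r)$.

(a) $\int_r^{r+s}u^2dt\ge 3(y(r+s)-p)^2/s^3$.

(b) The control $\hat u(t)=-3p(r+s-t)_+/s^3$ gives $y(r+s)=0$ and changes $\dot y$ by $-3p/(2s)$. Every control with $p\,y(r+s)\le0$ satisfies
$$\|u-\hat u\|^2\le\|u\|^2-\|\hat u\|^2.$$

(c) On $[0,s]$, the curves $\nu z(1-z/s)^2$ and $\delta\theta(z/s)$ have energies $4\nu^2/s$ and $12\delta^2/s^3$.

*Proof.* We have $y(r+s)-p=\int(r+s-t)_+u\,dt$, so Cauchy–Schwarz gives (a). If $p\,y(r+s)\le0$, the same identity gives $\langle u,\hat u\rangle\ge3p^2/s^3=\|\hat u\|^2$. This is the inequality in (b). The other statements follow by integration. ∎

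### A. Instability of Re-solving

Fix $\ell,G,h>0$ and $V\in(v_{\min},v_{\max})$. Put $L_i=i\ell$, $\bar t_i=L_i/V$ and $T=\bar t_N$. The windows first announced are $[\bar t_i-G,\bar t_i+G]$ for $i<N$, and $[T,T+G]$ for the last light.

Let $H$ be the least multiple of $\ell/V$ with $H\ge h+G$. A *cut* of light $i<N$ replaces its window by the first or the second half, and is announced at time $\bar t_i-H$. Every cut thus gives at least $h$ seconds of notice. The cruise $x=Vt$ passes all lights on green, whatever cuts are made.

**Theorem 1.** There is an absolute constant $c_0>0$ with the following property. Let
$$\sigma=c_0\min\{VG/H,\ V-v_{\min},\ v_{\max}-V,\ Hu_{\max},\ H|u_{\min}|\}.$$
For all $\rho_t\ge0$, $\rho_u>0$ and all sufficiently large $N$, there are an initial speed and a sequence of cuts, at most one per light, such that:

(i) a trajectory satisfying all limits and all final windows arrives at the earliest possible time $T$ with energy at most $(4\sigma^2/H)\,3^{-\lfloor T/(8H)\rfloor}$;

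(ii) re-solving Problem 1 spends energy at least $\sigma^2T/(300H^2)$.

*Proof.* Choose the time unit so that $H=1$, and put $y=x-Vt$. Each positive integer below $T$ is the nominal time of a light. A cut there imposes either $y\le0$ or $y\ge0$ at that time. Let $k=\lfloor T/8\rfloor$, $\nu_0=\sigma(4/7)^k$ and $v_0=V+\nu_0$.

For (i), take $y=\nu_0t(1-t)^2$ on $[0,1]$ and $y=0$ afterward. Its energy is $4\nu_0^2\le4\sigma^23^{-k}$.

For (ii), we construct integer times $c$ at which $\nu=\dot y(c)$ and the current plan $u$ satisfy
$$0<|\nu|\le\tfrac94\sigma,\qquad |y(c)|\le\tfrac1{40}|\nu|,\qquad \|u\|_{L^2(c,\infty)}\le\tfrac1{40}|\nu|. \tag{3}$$
Controls are extended by zero after arrival.

Put $M=10^4$. At time zero, the candidate $y=\nu_0t(1-t/M)^2$ on $[0,M]$, followed by $y=0$, is feasible and arrives at $T$. No feasible plan arrives earlier. The optimal plan therefore has no more energy than the candidate, so $\|u\|\le\nu_0/50$. Thus (3) holds at $c=0$.

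Suppose (3) holds at $c\le T/2$. Set $s=2$ if $|\nu|<\sigma$, and $s=1$ otherwise. Let $r=c+s-1$ and $p=y(r)+\dot y(r)$. By (3),
$$|\dot y(r)-\nu|\le\tfrac1{40}|\nu|,\qquad |p-s\nu|\le\tfrac3{40}|\nu|.$$
At time $r$, announce the cut that imposes $p\,y(r+1)\le0$.

The control $\hat u$ of Lemma 1(b), applied for one time unit, ends with $y=0$ and relative speed $\hat\nu=\dot y(r)-3p/2$. Hence
$$\left|\hat\nu-(1-\tfrac32s)\nu\right|\le\tfrac{11}{80}|\nu|. \tag{4}$$
Continue with $y=\hat\nu z(1-z/M)^2$, where $z=t-r-1\in[0,M]$, and then with $y=0$.

Along this candidate, $|y|$, $|\dot y|$ and $|\ddot y|$ are bounded by an absolute multiple of $\sigma$. For small $c_0$, it therefore satisfies the vehicle limits and $|y|\le VG$, and so meets the original windows. It satisfies the new cut, and earlier cuts concern times at most $c$. For large $N$ it arrives exactly at $T$.

The re-solved plan $u$ has no more energy than this candidate. Lemma 1(b),(c) now give
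$$\|u-\hat u\|\le 2|\hat\nu|/\sqrt M=|\hat\nu|/50.$$
Let $\nu'=\dot y(r+1)$. Each of $|y(r+1)|$, $|\nu'-\hat\nu|$ and $\|u\|_{L^2(r+1,\infty)}$ is at most $|\hat\nu|/50\le|\nu'|/49$. With (4), we obtain
$$-\nu'/\nu\in[\tfrac74,\tfrac94]\ \text{ if }s=2,\qquad -\nu'/\nu\in[\tfrac14,\tfrac34]\ \text{ if }s=1.$$
So (3) holds at $c+s$.

Within $k$ steps, and thus by time $T/4$, $|\nu|$ reaches $\sigma$. From then on it stays in $[\sigma/4,9\sigma/4]$. Each later step reverses the sign of $\nu$ within two time units, which costs at least $\sigma^2/32$. At least $T/8-2$ steps lie in $[T/4,T/2]$. This proves (ii) for large $N$. ∎

**Remark 1.** Define
$$\kappa=\frac{\rho_uW^2}{\rho_th^4},$$
with $\kappa=\infty$ when $\rho_t=0$. Suppose that $\ell\le VG$, $G\le h$, $v_{\min}\le V/2$, $v_{\max}\ge2V$, and that both acceleration limits are at least $V/h$ in magnitude. Then the corridor above has width $W=4VG$, we have $H\le3h$, and $\sigma$ is of order $W/h$. The cost ratio of re-solving is therefore at least exponential in $T/h$ when $\rho_t=0$. When $\rho_t>0$, it is at least of order $\kappa$ on long trips.

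### B. The Optimal Competitive Ratio

A re-solving vehicle forgets the lights it has passed, although they reveal the speed of the green wave. The following controller retains them.

Put $\Delta=h/2$, $s_k=k\Delta$, $e_k=\min\{s_k+h,T\}$ and $\lambda=\rho_t/(\rho_uW^2)$. Let $x_c=(\underline x+\overline x)/2$. At time $s_k$, for $k=0,\dots,2n-1$, compute the minimizer $x_k$ of
$$F_k(x)=\int_0^{e_k}\left(\ddot x^2+\lambda(x-x_c)^2\right)dt$$
subject to (2) on $[0,e_k]$ and the *original* initial conditions. This problem is strongly convex and uses only available information. Follow $x_0$ on $[0,s_1]$. For $k\ge1$ and $t\in[s_k,s_{k+1}]$, follow
$$x=x_{k-1}+\theta_kd_k,\qquad d_k=x_k-x_{k-1},\qquad \theta_k(t)=\theta\!\left(\frac{t-s_k}{\Delta}\right). \tag{5}$$

**Theorem 2.** There are absolute constants $c,C>0$ such that controller (5) is feasible for Problem 2 and has competitive ratio at most
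$$C\left(1+\min\{n^3,\kappa^{3/4}\}\right).$$
Every deterministic or randomized controller for Problem 2 has ratio at least $c\,(1+\min\{n^3,\kappa^{3/4}\})$.

*Proof.* Put $\tau=\min\{T,\lambda^{-1/4}\}$, so that $(\tau/h)^3=\min\{n^3,\kappa^{3/4}\}$.

*Upper bound.* Since $e_{k-1}=s_{k+1}$, both plans in (5) satisfy (2) on $[s_k,s_{k+1}]$. Their pointwise convex combination does too. Position and speed are continuous at the grid times.

Let $P_k=F_k(x_k)$ and $Q_k=\int_0^{e_{k-1}}(\ddot d_k^2+\lambda d_k^2)\,dt$. The restriction of $x_k$ is feasible for problem $k-1$. First-order optimality of $x_{k-1}$ gives
$$P_{k-1}+Q_k\le F_{k-1}(x_k)\le P_k-\int_{e_{k-1}}^{e_k}\ddot x_k^2\,dt.$$
Summing over $k$ and comparing with the full-information optimum yields
$$P_0+\sum_{k\ge1}\int_{e_{k-1}}^{e_k}\ddot x_k^2\,dt+\sum_{k\ge1}Q_k\le E^*+\tfrac14\lambda W^2T\le J^*/\rho_u. \tag{6}$$
The first two terms on the left bound the energy on $[0,s_1]$ together with that of all the terms $x_{k-1}$ in (5). It remains to bound the corrections $\theta_kd_k$.

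We claim that on $[0,e_{k-1}]$,
$$|d_k|^2\le C\tau^3Q_k,\qquad|\dot d_k|^2\le C\tau Q_k. \tag{7}$$
If $\tau=T$, this follows from $d_k(0)=\dot d_k(0)=0$ and Cauchy–Schwarz. Otherwise $\lambda=\tau^{-4}$. In that case, extend $d_k$ by zero to negative times and apply the rescaled Sobolev inequality
$$\tau^{-3}|d(t)|^2+\tau^{-1}|\dot d(t)|^2\le C\int_{t-\tau}^t(\ddot d^2+\tau^{-4}d^2).$$

Since $|\dot\theta_k|\le3/h$ and $|\ddot\theta_k|\le24/h^2$, (7) gives
$$\int_{s_k}^{s_{k+1}}\left((\theta_kd_k)''\right)^2dt\le C\left(1+\frac\tau h+\frac{\tau^3}{h^3}\right)Q_k.$$
Together with (6), this proves the upper bound.

*Lower bound.* Every ratio is at least one, so we may assume $\tau\ge4h$. Let $\delta=W/5$ and $v_0\ge3\delta/h$, and start with the band $|x-v_0t|\le2\delta$. Take $P=\lfloor T/\tau\rfloor$ consecutive phases of length $\tau$. For the midpoint $\mu$ of each phase, use an independent fair coin to impose one of
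$$x(t)\ge v_0\mu+\delta\ \ \text{for }t\ge\mu,\qquad\quad x(t)\le v_0\mu-\delta\ \ \text{for }t\le\mu.$$
The boundaries are nondecreasing. After rounding with $\eta\le\delta/2$, the width is at most $W$.

With full information, the vehicle can move $x-v_0t$ from $0$ to $\pm\delta$ and back in each phase, using Lemma 1(c). Its position is increasing, so it is feasible, and it spends $192\delta^2/\tau^3$ per phase. Since $T\le2P\tau$ and $\lambda\le\tau^{-4}$,
$$J^*/\rho_u\le CPW^2/\tau^3.$$

The two choices for a phase give the same corridor up to time $\mu-h$. The online state at $\mu-2h$ is therefore independent of that coin. With probability at least $1/2$, coasting from this state misses the corridor at time $\mu$ by at least $\delta/2$. By Lemma 1(a), the expected energy in each phase is at least $cW^2/h^3$. Averaging over the coins gives $R\ge c(\tau/h)^3$. ∎

**Remark 2.** Controller (5) replaces the exponential of Remark 1 by $n^3$, and $\kappa$ by $\kappa^{3/4}$. The lower bound holds even when the band is announced at time zero and later revisions only shrink it.

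## IV. Eco-driving with a Margin

The benchmark in Theorem 2 may cross a light at the instant it switches. We now require it to keep a distance $m$ from the true boundaries. Accordingly, (2) denotes the benchmark's corridor, of width $W$, and the online vehicle must satisfy
$$\underline x-m\le x\le\overline x+m.$$
We compare energies, so $\rho_t=0$.

**Theorem 3.** Let $K\ge1$ be an integer, $(K-1)W<m<KW$ and $n\ge2^K$. The best competitive ratio for Problem 2 with margin $m$ and $\rho_t=0$ is $\Theta(n^{3/K})$, with constants depending only on $m/W$. The upper bound is attained deterministically, and the lower bound holds for randomized controllers.

Moreover, if $m\ge2KW$, then for every $n$ a ratio $CK^2n^{3/K}$ is attained with an absolute constant $C$.

In particular, a margin of order $W\log n$ gives a ratio $O(\log^2n)$.

We work with $y=x-v_0t$ and shift the corridor accordingly. Let $y^*$ be the optimal benchmark trajectory, extended with zero acceleration outside $[0,T]$.

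### A. The Controller

Choose $0<\varepsilon\le W$ and $M\ge2$ so that
$$2\varepsilon+(K-1)(W+4\varepsilon)\frac{M+1}{M-1}\le m. \tag{8}$$
This is possible whenever $m>(K-1)W$. If $m\ge2KW$, take $\varepsilon=W/16$ and $M=5$. Put
$$p=(2n)^{1/K},\qquad q=Mp+1\ge3,$$
so that $p^K\Delta=T$. In the upper bound, constants $C$ depend only on $W/\varepsilon$ and $M$.

A curve is *$\varepsilon$-close* on an interval if it is within $\varepsilon$ of the corridor at all times of that interval that lie in $[0,T]$. The controller creates references $f_i$ at times $0=\tau_0<\tau_1<\cdots<T$ on the grid $\Delta\mathbb Z$. Each reference is either a line or is called *rough*.

- **Start.** Put $a_0=0$. If the zero line is $2\varepsilon$-close on $[0,h]$, let $f_0=0$. Otherwise $f_0$ is rough, and is the minimum-energy trajectory in the corridor on $[0,h]$ from the initial state.
- **Test.** At each later grid time $s$, create a new reference if the latest one is rough or is not $2\varepsilon$-close on $[s,s+h]$.
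- **Fit.** At such a time $\tau_i$, let $a_i$ be the smallest grid point in $[0,\tau_i]$ for which some line is $\varepsilon$-close on $[a_i,\tau_i+h]$. Let $f_i$ be such a line. If there is none, put $a_i=\tau_i$ and let $f_i$ be rough: a minimum-energy curve with free ends in the corridor on $[\tau_i,\tau_i+h]\cap[0,T]$.
- **Blend.** Put $D_i=\tau_i+h-a_i$, $B_i=\max\{\Delta,D_i/q\}$ and $\vartheta_i(t)=\theta((t-\tau_i)/B_i)$. Starting from $y^{(0)}=f_0$, follow
$$y^{(i)}=(1-\vartheta_i)y^{(i-1)}+\vartheta_if_i.$$

A blend may begin before earlier blends have ended. Three properties follow from the definitions.

- **(P1)** The points $a_i$ are nondecreasing.
- **(P2)** Each $f_i$ is $2\varepsilon$-close on $[a_i,\tau_{i+1}+\Delta]$. The last reference is $2\varepsilon$-close on $[a_i,T]$.
- **(P3)** If $f_i$ is rough and has a successor, then $\tau_{i+1}=\tau_i+\Delta$, $D_{i+1}\le3\Delta$ and $B_{i+1}=\Delta$. Thus $f_i$ has zero weight after $\tau_i+h$.

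The resulting trajectory is well defined, continuously differentiable and available online.

### B. Energy and Feasibility

The first lemma charges the references to the benchmark's energy.

**Lemma 2.** For every $D>0$, a time interval of length $D$ contains at most $C$ times $\tau_i$ with $D\le D_i<2D$. Furthermore,
$$\sum_{i\ge1}D_i^{-3}\le CE^*/W^2.$$

*Proof.* If $D\le8h$, the interval contains at most 17 grid points. Suppose $D>8h$, so that the references concerned are lines. It suffices to count those created in an interval $[t-D/4,t]$.

All of them are $\varepsilon$-close on $I=[t-7D/8,t-D/4]$. Any two therefore differ by at most $W+2\varepsilon$ on $I$.

Let $i<j$ be two of them. The line $f_i$ failed the test at a point of $[\tau_{i+1},\tau_{i+1}+h]$, where $f_j$ is $\varepsilon$-close. Hence $|f_i-f_j|>\varepsilon$ somewhere in $[t-D/4,t+D/8]$. Since the difference is affine, $\max_I|f_i-f_j|>\varepsilon/3$. The space of lines is two-dimensional, so there are $O((W/\varepsilon)^2)$ such references.

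For the sum, let $A_i=[a_i-\Delta,\tau_i+h]$, whose length is at most $3D_i/2$. If $a_i>0$, no line is $\varepsilon$-close on $A_i$. Thus $y^*$ departs there by more than $\varepsilon$ from its tangent at the left endpoint. If $a_i=0$, the same holds because the zero line has already failed a test. Lemma 1(a) gives
$$\int_{A_i}(\ddot y^*)^2dt\ge\frac{\varepsilon^2}{2D_i^3}. \tag{9}$$

Go through the intervals $A_i$ in order of increasing length, keeping each one that is disjoint from those already kept. Every $A_i$ meets a kept $A_j$ with $D_j\le D_i$. By the first part, for each $l\ge0$ at most $C$ intervals with $2^lD_j\le D_i<2^{l+1}D_j$ meet $A_j$. Summing a geometric series gives
$$\sum_{i\ge1}D_i^{-3}\le C\sum_{j\text{ kept}}D_j^{-3}.$$
Now apply (9) to the kept intervals, which are disjoint. ∎

Fix $t$ in the interior of a grid cell $[s,s+\Delta]$ with $s\ge\Delta$. Let $b$ be the last index with $\vartheta_b(t)=1$, where $\vartheta_0\equiv1$. Let $k$ be the last index with $\tau_k<s$, and $e$ the last with $\tau_e\le s$. Then $b\le k\le e\le k+1$, and $y(t)$ is a convex combination of $f_b(t),\dots,f_e(t)$. Put
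$$S(t)=\sum_{b<i\le e}1/B_i.$$

**Lemma 3.** For $b\le j\le k$,
$$|f_j(t)-f_k(t)|\le(K-1)(W+4\varepsilon)\frac{M+1}{M-1},\qquad|\dot f_j(t)-\dot f_k(t)|\le CWS(t).$$

*Proof.* Assume $b<k$. For $b<i\le k$, put $r_i=t-\tau_i$ and $R_i=t-a_i$. Blend $i$ is unfinished, so $\Delta\le r_i<B_i$. Hence $D_i=qB_i>qr_i\ge3\Delta$. By (P3) and the fitting rule, $f_b,\dots,f_k$ are all lines. Also,
$$R_i=r_i+D_i-h\ge Mp\,r_i,\qquad R_i\ge D_i/2. \tag{10}$$

Call $j\in[b,i)$ *linked* to $i$ if $r_{j+1}\le p\,r_i$. In that case (P1) and (P2) show that both lines are $2\varepsilon$-close on $[t-R_i,t-p\,r_i]$. They differ there by at most $W+4\varepsilon$. Affine extrapolation and (10) give
$$|f_j(t)-f_i(t)|\le(W+4\varepsilon)\frac{M+1}{M-1},\qquad|\dot f_j-\dot f_i|\le\frac{8(W+4\varepsilon)}{D_i}. \tag{11}$$

Start with $i_0=k$. While $i_l>b$, let $i_{l+1}$ be the smallest index linked to $i_l$. It exists because $i_l-1$ is linked. Every index in $[i_{l+1},i_l)$ is also linked to $i_l$. If $i_{l+1}>b$, minimality gives $r_{i_{l+1}}>p\,r_{i_l}$.

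If the sequence had not reached $b$ after $K-1$ steps, (10) would give
$$T\ge R_{i_{K-1}}\ge Mp^K\Delta=MT,$$
which is impossible. So each $j$ is joined to $k$ by at most $K-1$ links. Sum (11) along these links and use $D_i\ge B_i$. ∎

*Proof of the upper bounds in Theorem 3.* On the first cell, $y=f_0$, which is feasible and has energy at most $E^*$. On any later cell, $f_k$ and $f_e$ are $2\varepsilon$-close by (P2). Lemma 3 and (8) then place every contributing reference, and hence $y(t)$, within $m$ of the corridor.

To bound the energy, write
$$y=\sum_{i=b}^ew_if_i,\qquad w_i=\vartheta_i\prod_{i<j\le e}(1-\vartheta_j).$$
The weight vector is a multi-affine map from a cube into the probability simplex. Its first and second partial derivatives have $\ell^1$ norms at most 2 and 4. Thus $\sum|\dot w_i|\le CS$ and $\sum|\ddot w_i|\le CS^2$. Since the weights sum to one,
$$\ddot y=\sum_iw_i\ddot f_i+2\sum_i\dot w_i(\dot f_i-\dot f_k)+\sum_i\ddot w_i(f_i-f_k). \tag{12}$$

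Lemma 3 bounds the differences for $i\le k$. If $e=k+1$, then $|f_e-f_k|\le W+4\varepsilon$ on $[a_e,s+\Delta]$, an interval of length at least $D_e/2$. If both references are lines, their slopes differ by at most $CW/B_e$. If one is rough, then $B_e=\Delta$, and the mean value theorem gives
$$|\dot f_e-\dot f_k|\le CW/\Delta+\sqrt\Delta\,\|\ddot f_e-\ddot f_k\|_{L^2(s,s+\Delta)}.$$

At time $t$, at most one unfinished blend has duration $\Delta$. By Lemma 2, at most $C$ of the others have durations in any one dyadic range. Hence $S\le C\max_{b<i\le e}1/B_i\le C/\Delta$, and
$$\int S^4dt\le C\sum_{i\ge1}B_i^{-3}\le Cq^3\sum_{i\ge1}D_i^{-3}.$$

Each rough reference has no more energy than $y^*$ has on $[\tau_i,\tau_i+h]$. These energies sum to at most $2E^*$. Squaring (12), integrating and using Lemma 2, we obtain
$$E\le CK^2W^2\int S^4dt+CE^*\le CK^2q^3E^*\le CK^2n^{3/K}E^*.\qquad∎$$

### C. The Lower Bound

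The corridor rises in $K$ steps, each following its predecessor sooner. The controller cannot afford to catch up between steps, because the latest step may be the final one.

*Proof of the lower bound in Theorem 3.* Choose $w$ and $\eta>0$, as multiples of $W$ depending only on $m/W$, with $w+2\eta\le W$ and $Kw>m+\eta$. Put $\gamma=n^{1/K}\ge2$. For $0\le j\le K$, let
$$T_j=\frac{T}{4\gamma^j},\qquad z_j=\sum_{i<j}T_i.$$
Then $z_K\le T/2$ and $h=4T_K$.

In instance $I_j$, the corridor for $y$ is $[iw,(i+1)w]$ on $[z_i,z_{i+1})$ for each $i<j$, and $[jw,(j+1)w]$ from $z_j$ onward. It may be rounded outward by $\eta$. The optimal energy of $I_0$ is zero. For $j\ge1$, climbing by $w$ on each of the first $j$ intervals gives
$$E^*(I_j)\le\sum_{i<j}\frac{12w^2}{T_i^3}\le\frac{14w^2}{\gamma^3T_j^3}.$$

Run a controller of ratio $R$ on $I_K$. For $j<K$, it cannot distinguish $I_K$ from $I_j$ before time $z_{j+1}-h$. Its expected energy up to that time is therefore at most $RE^*(I_j)$. In particular, $u=0$ before $z_1-h$.

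Split the remaining time up to $z_K$ into the intervals $[z_j-h,z_{j+1}-h]$ for $1\le j<K$, and $[z_K-h,z_K]$ for $j=K$, discarding negative times. On interval $j$, the expected energy is at most $RE^*(I_j)$, and $z_K-t\le2T_j+h\le6T_j$. Since $y(z_K)=\int_0^{z_K}(z_K-t)u\,dt$, Cauchy–Schwarz gives
$$\mathbb E\,y(z_K)\le\sum_{j=1}^K(6T_j)^{3/2}\sqrt{RE^*(I_j)}\le55Kw\sqrt{R/\gamma^3}.$$
Feasibility requires $y(z_K)\ge Kw-m-\eta>0$. Thus $R\ge c\gamma^3=cn^{3/K}$, where $c$ depends only on $m/W$. ∎

## V. Extension to Vehicle Limits and Interfering Traffic

Controller (5) can incorporate the limits of Problem 1. It can also incorporate the safety constraint of [1],
$$x_h(t)-x(t)\ge\alpha v(t)+\beta,\qquad\alpha\ge0, \tag{13}$$
provided the position $x_h$ of the preceding vehicle is known $h$ seconds ahead.

Impose these constraints on the benchmark and on every plan $x_k$, and assume that the benchmark remains feasible. The feasible sets are still convex and consistent under restriction. So (6) and the upper bound of Theorem 2 hold unchanged.

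At each time, the executed triple $(x,v,u)$ differs from a convex combination of two feasible triples by
$$\left(0,\ \dot\theta_kd_k,\ \ddot\theta_kd_k+2\dot\theta_k\dot d_k\right).$$
Here $|d_k|\le W$ and $|\dot d_k|\le v_{\max}-v_{\min}$. The speed limits, the acceleration limits and (13) are therefore violated by at most
$$\frac{3W}h,\qquad\frac{24W}{h^2}+\frac{6(v_{\max}-v_{\min})}h,\qquad\frac{3\alpha W}h,$$
respectively. Planning with constraints tightened by these amounts makes the executed trajectory satisfy the original ones. The ratio then holds against the benchmark with the tightened constraints, whenever that benchmark is feasible.

Some reserve is necessary. Take the lower-bound construction of Theorem 2 with a single phase of length $T$. Every controller needs a peak acceleration of at least $W/(20h^2)$ on one of the two instances, whereas the benchmark needs only $O(W/T^2)$.

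## VI. Numerical Example

The constants in Theorem 1 are conservative. The following example, computed exactly from Lemma 1, shows the instability on a short corridor.

We use the 200 m segments and vehicle limits of [1]: $2.78\le v\le20$ m/s and $-2.9\le u\le2.5$ m/s². Let $N=16$, $\rho_t=0$ and $v_0=10.01$ m/s. Light $i$ first announces the window $[20i-10,20i+10]$. At time $40k-20$, for $k=1,\dots,8$, light $2k$ keeps only the second half of its window if $k$ is odd, and only the first half if $k$ is even.

Let $y=x-10t$, and let $\nu_k=\dot y(40k)$. At cut $k$, the predicted offset is $p=40\nu_{k-1}$. The control $\hat u$ of Lemma 1(b), with $s=20$, has minimum energy subject to that cut alone. Followed by coasting, it crosses every remaining light within 6 s of its nominal time and respects all limits. It is therefore the re-solved optimum. It gives $\nu_k=-2\nu_{k-1}$ at an energy of $0.6\,\nu_{k-1}^2$.

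| Light | 2 | 4 | 6 | 8 | 10 | 12 | 14 | 16 |
|---|---|---|---|---|---|---|---|---|
| Speed (m/s) | 9.98 | 10.04 | 9.92 | 10.16 | 9.68 | 10.64 | 8.72 | 12.56 |

Re-solving spends $1.31$ m²/s³ in total. Joining the cruise $x=10t$ during the first 40 s passes every light and costs $10^{-5}$ m²/s³. The ratio exceeds $10^5$.

Solving from the initial state behaves differently. After cut $k$, consider the cubic spline with initial slope $\nu_0$, a natural right end, and $y(40j)=0$ for $j\le k$. Its slopes satisfy $\nu_{j-1}+4\nu_j+\nu_{j+1}=0$ for $0<j<k$, and $\nu_{k-1}+2\nu_k=0$. They alternate in sign and at least halve at each knot. The jumps of the jerk then have the signs required of the cuts' multipliers, so this spline is optimal. The cuts that double the error under re-solving thus damp it in the plan computed from the initial state.

## VII. Conclusions

For a prescribed sequence of green phases, re-solving the eco-driving problem can use exponentially more energy than necessary, for any finite notice. For a fixed duration without vehicle limits, we determined the order of the best competitive ratio and attained it by planning from the initial state. We also found the exact exponent of the best energy ratio for each fixed margin that is not an integer multiple of the corridor width.

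Several questions remain open: the exponent at positive integer multiples, the effect of a margin when $\rho_t>0$, tight ratios under hard vehicle limits, and the online choice of which green phase to use.
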